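Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Sharp Limits of Second-Order Tests for Problems with Degenerate Inequality Constraints of Arbitrary Orders

**Abstract**—Smooth optimization problems with inequality constraints are studied at a point where every active constraint vanishes to a finite order and the leading Taylor forms satisfy a $p$-regularity condition of the Mangasarian–Fromovitz kind. The list of orders greater than one is called the type. For every type, the least $N$ is found such that the quadratic growth constant is always the infimum of its values along feasible arcs $x^*+th+O(t^{1+1/N})$. This number is 1 for at most one degenerate constraint, 2 for the types $(2,2)$ and $(2,3)$, 3 for $(3,3)$, and 4 for $(2,2,2)$. For all other types, no $N$ serves in all dimensions. Consequently, the second-order test with the factor Lagrange function, taken uniformly in the direction, is exact for one degenerate constraint and does not guarantee a local minimum for two or more. An exact multiplier test is given for the types $(2,2)$ and $(2,3)$.

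We study the problem

$$\text{minimize } f(x),\quad x\in S=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

at a point where some constraints have zero gradients. For 2-regular constraints, Brezhneva and Tret'yakov [1, Theorem 2] stated a sufficient optimality condition in terms of the 2-factor Lagrange function, with the multipliers of the degenerate constraints divided by 3; see also [2]. Second-order necessary conditions under assumptions of the 2-regularity kind were obtained in [3–5].

The condition of [1] examines $f$ along feasible parabolas. We determine when parabolas are enough, which arcs must replace them otherwise, and when no fixed fractional order is enough. The classification covers all orders of degeneracy and any number of nondegenerate inequalities.

The substitution $x=tu$ connects this question with perturbation theory. Our simplest example adapts one of Gauvin and Tolle [6]. Paths of order $\sqrt t$ and expressions like $\gamma_2$ below are known in that theory, where they are justified under second-order sufficient conditions for the unperturbed problem [7, Chapter 4]. No such condition is imposed here. We also use a chain of squares familiar from Łojasiewicz inequalities [8], and an argument about cubics on lines as in [9].

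## 1. CLASSIFICATION OF DEGENERATE PROBLEMS

Let $x^*=0$ and $f(0)=0$, and discard the inactive constraints. Assume that $f\in C^2$ and that, for some integers $p_i\ge1$,

$$g_i\in C^{p_i+1},\qquad g_i^{(j)}(0)=0\ \ (0\le j<p_i),\qquad g_i^{(p_i)}(0)\ne0.\tag{2}$$

Put $g_0=f$ and $p_0=1$. Uniformly for bounded $u$,

$$g_i(tu)=t^{p_i}\big(P_i(u)+tR_i(u)+o(t)\big),\quad i=0,\dots,m,\tag{3}$$

where $P_i$ and $R_i$ are forms of degrees $p_i$ and $p_i+1$. Introduce the sets

$$H=\{h\ne0\mid P_i(h)\le0,\ i\ge1\},\qquad I(h)=\{i\ge1\mid P_i(h)=0\}.$$

**Definition 1.** A mapping $g$ satisfying (2) is called *regular* if, for each $h\in H$, there is a vector $\xi$ with $P_i'(h)\xi<0$ for all $i\in I(h)$.

When all $p_i\le2$, this is Definition 4 of [1], read for $h\neq0$.

**Definition 2.** The *type* $\pi$ of $g$ is the nondecreasing list of those $p_i$ that exceed 1. Its length is denoted by $k$. The number $N(\pi)$ is given by the following table.

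| $\pi$ | $k\le1$ | $(2,2)$, $(2,3)$ | $(3,3)$ | $(2,2,2)$ | all others |
|---|---|---|---|---|---|
| $N(\pi)$ | 1 | 2 | 3 | 4 | $\infty$ |

The quadratic growth constant is

$$\gamma=\liminf_{x\to0,\ x\in S\setminus\{0\}}f(x)/|x|^2 .$$

**Theorem 1.** *Let $g$ be regular of type $\pi$, with $N(\pi)<\infty$. For every $\beta>\gamma$, there exist a positive integer $q\le N(\pi)$, a unit vector $h$, and vectors $d_1,\dots,d_q$ such that*

$$x(t)=t\big(h+t^{1/q}d_1+t^{2/q}d_2+\dots+t\,d_q\big)\tag{4}$$

*is feasible and $f(x(t))<\beta|x(t)|^2$ for all small $t>0$.*

**Theorem 2.** *Let $\pi$ be any type and let $N\le N(\pi)$ be a positive integer. There exist $c>0$ and a problem* (1)*, with linear $f$ and regular polynomial $g$ of type $\pi$, such that $\gamma<0$ but*

$$\liminf_{t\to0+}f(x(t))/|x(t)|^2\ge c$$

*for every feasible arc $x(t)=th+o(t^{1+1/N})$ with $h\ne0$.*

*If $N(\pi)=\infty$, one can take $n=O(N)$ as $N\to\infty$. This improves to $n=O(\log^2N)$ if some $p_i\ge3$, and to $n=O(\log N)$ if some $p_i\ge4$.*

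To state conditions in terms of multipliers, define

$$K=\{h\in H\mid |h|=1,\ P_0(h)=0\},\qquad K(h)=\{d\mid P_i'(h)d\le0,\ i\in I(h)\cup\{0\}\}.$$

Let $\Lambda(h)$ consist of all $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$ supported in $I(h)\cup\{0\}$ such that $\lambda_0=1$ and $\sum\lambda_iP_i'(h)=0$. With $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, put

$$\gamma_1=\inf_{h\in K}\ \sup_{\lambda\in\Lambda(h)}\sum_{i=0}^m\lambda_iR_i(h),$$

$$\gamma_2=\inf_{h\in K,\ d\in K(h)}\ \sup_{\lambda\in\Lambda(h)}\sum_{i=0}^m\lambda_i\Big(R_i(h)+\tfrac12P_i''(h)[d]^2\Big).$$

**Theorem 3.** *Let $j\in\{1,2\}$. Consider problems* (1) *in which $g$ is regular of type $\pi$ and $\langle f'(0),h\rangle\ge0$ on $H$.*

1. *If $N(\pi)\le j$, then $\gamma=\gamma_j$. In particular, quadratic growth holds if and only if $\gamma_j>0$.*
2. *If $N(\pi)>j$, then some such problem has $\gamma<0<\gamma_j$.*

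If all $p_i\le2$, then

$$2\sum\lambda_iR_i(h)=f''(0)[h]^2+\sum_{i\ge1,\ p_i=1}\lambda_ig_i''(0)[h]^2+\sum_{p_i=2}\frac{\lambda_i}{3}g_i'''(0)[h]^3 .$$

Thus $\gamma_1>0$ is the second-order hypothesis in part 2 of [1, Theorem 2], with a constant independent of $h$. The following example shows directly that this part of the theorem fails.

**Example 1.** Minimize $x_2$ subject to $0\le x_1\le x_3$, $-2x_3\le x_2\le2x_3$, and

$$x_1^2-x_2x_3-3x_3^3\le0,\qquad -x_1^2-x_2x_3+x_3^3\le0 .$$

Regularity is checked in part 5. We have $h_2\ge0$ on $H$, and $K=\{(0,0,1)\}$. The multiplier 1 at the last constraint gives $\sum\lambda_iR_i=1$. Nevertheless, the arc $(\sqrt2\,t^{3/2},-t^2,t)$ is feasible, and $f=-t^2$ on it. Replacing $1/3$ by another positive weight does not help.

Uniformity in $h$ is needed even for $k=1$. Take $f=-x_2+x_1^2-2x_3^3$ and $g=(x_2,\,-x_3,\,x_2x_3-x_1^2+x_3^3)$. Regularity holds with $\xi=(0,-1,1)$, and $P_0\ge0$ on $H$. Each $h\in K$ has a multiplier with $\sum\lambda_iR_i(h)>0$: take $\lambda_1=1$ if $h_1\ne0$, and $\lambda_3=1$ otherwise. But $f=-t^3$ on the feasible arc $(t^{3/2},0,t)$.

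## 2. REDUCTION OF THE PROBLEM TO A POLYNOMIAL ONE

We use two facts from [10]. If a point lies in the closure of a semialgebraic set, then some analytic curve starts at this point and lies in the set for small positive values of the parameter (curve selection). A semialgebraic function that is positive for small $r>0$ is asymptotic to a positive multiple of a power of $r$.

Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$.

**Lemma 1.** *An analytic curve $z(s)\ge0$, $s\ge0$, with $z(0)=0$ can be written near $s=0$ as $\sum_jc_j(s)v_j$, where $v_j\ge0$, $v_j\ne0$, the $c_j$ are analytic, and*

$$c_j(s)=s^{w_j}(1+O(s)),\qquad 0<w_1<w_2<\cdots,\quad w_j\in\mathbb Z.\tag{5}$$

*Proof.* Expand $z$ in the coordinate vectors and omit zero terms. Rescale the vectors in the terms of lowest order $w_1$ so that their coefficients are $s^{w_1}(1+O(s))$. Let $c_1$ be the least of these coefficients for small $s>0$, and let $v_1$ be the sum of these vectors. Then $z-c_1v_1$ has fewer terms, all with nonnegative coefficients of higher order. Continue by induction. $\square$

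**Definition 3.** Let $F:\mathbb R^l\to\mathbb R^k$ be polynomial, with $F(0)=0$. The set $\mathcal A_N$ consists of all $b$ with the following property. For every $\varepsilon>0$, there exist a positive integer $q\le N$ and an analytic curve $z(\tau)$ such that $|z(0)|<\varepsilon$ and

$$z(\tau)\ge0,\qquad F(z(\tau))\le\tau^q(b+\varepsilon\mathbf 1)\quad\text{for small }\tau\ge0 .$$

This set is a closed cone containing 0, and $\mathcal A_N+\mathbb R^k_+=\mathcal A_N$. Notice that the curve is allowed to start slightly away from the origin.

**Lemma 2.** *Let the degrees of the components of $F$ be bounded by the corresponding entries of a type $\pi$ with $N(\pi)<\infty$. Suppose that $c=(c_1,\dots,c_l)$ is analytic, satisfies* (5)*, and*

$$F(c(s))=s^Tb+o(s^T)\tag{6}$$

*for a positive integer $T$. Then $b\in\mathcal A_{N(\pi)}$.*

*Proof of Theorem 1 from Lemma 2.* In this proof, take $g_0=f-\beta|x|^2$ in (3). There are $\eta>0$ and feasible points $t_\nu u_\nu$ with $t_\nu\to0+$, $|u_\nu|=1$, $u_\nu\to\bar h$, and $g_0(t_\nu u_\nu)\le-\eta t_\nu^2$. Then $\bar h\in H$. Choose $\xi$ with $P_i'(\bar h)\xi\le-4$ for $i\in I(\bar h)$. For a small fixed $\delta>0$ and all large $\nu$, the pairs $(u,t)=(u_\nu+\delta t_\nu\xi,t_\nu)$ satisfy

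$$P_i(u)+t\big(R_i(\bar h)+3\delta\big)\le0,\quad i=0,\dots,m.\tag{7}$$

Add slack variables $\zeta\ge0$ to the $k$ inequalities with $p_i>1$, and write them as $Q(v)=0$, where $v=(u,t,\zeta)$. The remaining inequalities, together with $t\ge0$ and $\zeta\ge0$, define a polyhedron. Our points converge to some $\bar v=(\bar h,0,\bar\zeta)$. Near $\bar v$, the polyhedron equals $\bar v+\mathcal K$ for a finitely generated cone $\mathcal K$.

By Carathéodory's theorem, the differences $v-\bar v$ are combinations of the generators with nonnegative coefficients tending to zero. Apply curve selection and Lemma 1 to these coefficients. We get a curve $\bar v+\sum c_j(s)v_j$, with $v_j\in\mathcal K$, on which $Q=0$ and $t>0$. Let $v_{l+1}$ be the first vector with a positive $t$-coordinate. Then (6) holds for

$$F(z)=Q\Big(\bar v+\sum_{j\le l}z_jv_j\Big),\qquad b=-Q'(\bar v)v_{l+1},\qquad T=w_{l+1}.$$

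Take $z(\tau)$ and $q$ from Lemma 2 and Definition 3, and put

$$v(\tau)=\bar v+\sum_{j\le l}z_j(\tau)v_j+\tau^qv_{l+1}.$$

On this curve, $t$ is a positive multiple of $\tau^q$. If $\varepsilon$ is small enough, the curve lies in the polyhedron, $Q(v(\tau))\le\delta t\mathbf 1$, and $h=u(0)\neq0$ satisfies $R_i(h)\le R_i(\bar h)+\delta$. Hence

$$P_i(u(\tau))+tR_i(h)\le-\delta t,\quad i=0,\dots,m.$$

Truncating $u(\tau)$ after degree $q$ changes the left-hand sides by $o(t)$. By (3), all $g_i(tu)$ are negative for small $t$. Rescaling $t$ makes $h$ a unit vector. $\square$

We now begin the proof of Lemma 2. If $F(z)<0$ at points $z\ge0$ arbitrarily near the origin, then constant curves give $\mathcal A_1=\mathbb R^k$. The case $k=0$ is trivial. We may therefore assume that

$$\text{no sufficiently small }z\ge0\text{ satisfies }F(z)<0.\tag{8}$$

For $k=1$, relations (6) and (8) give $b\ge0$, so $b\in\mathcal A_1$ whatever the degree. The other types are treated in parts 3 and 4.

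## 3. DEGENERATE CASE WITH $p=2$

Let $F$ have degree at most 2, and let $k\in\{2,3\}$. Put $z_0=1$ and $w_0=0$, and write

$$F(z)=\sum_eA_ez_iz_j,\qquad e=(i,j),\quad 0\le i\le j\le l.$$

For any vector $\xi$ indexed by $0,\dots,l$, let $\xi_e=\xi_i+\xi_j$. Put $J_W=\{e\mid w_e=W\}$.

Let $W$ be the least positive integer such that either $W=T$ or the $A_e$ with $w_e\le W$ span a space of dimension at least $k-1$. The $A_e$ with $w_e<W$ then span a space $\mathbb Ra$, where $a=0$ if $k=2$. Decompose

$$A_e=\alpha_ea+B_e,\quad B_e\perp a,\qquad F=\varphi a+\psi,$$

where $\varphi$ and $\psi$ have coefficients $\alpha_e$ and $B_e$. If $a=0$, everything concerning $\varphi$ is to be omitted.

We have $B_e=0$ for $w_e<W$. If $a\ne0$, let $W'$ be the least weight $w_e$ with $\alpha_e\ne0$. Then $0<W'<W$, and (6) gives $\sum_{e\in J_{W'}}\alpha_e=0$. Introduce the cone

$$D=\mathbb Ra+\operatorname{cone}\{B_e\mid e\in J_W\}.$$

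*Step 1. The linear forms $\xi_e$, $e\in J_{W'}\cup J_W$, are independent.* Distinct pairs of equal weight are strictly nested: $i<i'\le j'<j$. Hence a nontrivial combination of forms of one weight is nonzero, and the least and greatest indices occurring in it make up a pair of that weight. Such combinations for two different weights cannot coincide.

*Step 2. Rescaling.* Put $z_j(s,\xi)=c_j(s)\exp(\xi_j-\xi_0)$. The functions

$$\Phi=s^{-W'}\exp(2\xi_0)\,\varphi(z(s,\xi)),\qquad \Psi=s^{-W}\exp(2\xi_0)\,\psi(z(s,\xi))$$

are analytic at $s=0$, where

$$\Phi(0,\xi)=\sum_{e\in J_{W'}}\alpha_e\exp\xi_e,\qquad \Psi(0,\xi)=\sum_{e\in J_W}B_e\exp\xi_e .$$

Let $\sigma\in\mathbb R$ and $\mu_e>0$, $e\in J_W$, be given. By Step 1, there is $\xi^0$ with $\xi^0_e=0$ on $J_{W'}$ and $\exp\xi^0_e=\mu_e$ on $J_W$. Moreover, $\Phi=0$ and $\Phi'_\xi\ne0$ at $(0,\xi^0)$. Solve $\Phi=\sigma s^{W-W'}$ by the implicit function theorem. As $s\to0+$, we get points $z>0$ tending to zero and numbers $\theta=s^W\exp(-2\xi_0)$ with

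$$\varphi(z)=\theta\sigma,\qquad \psi(z)=\theta\Big(\sum_{e\in J_W}\mu_eB_e+o(1)\Big).\tag{9}$$

If $\sigma=0$, then $\Phi'_\xi\ne0$ also gives $\varphi'(z)\ne0$. By (8) and (9), $-\mathbf 1\notin D$.

*Step 3. We have $b\in D+\mathbb R^k_+$.* If $W=T$, then $b\in D$ by (6).

Let $W<T$. Then (6) gives $\sum_{e\in J_W}B_e=0$, so $D$ is a subspace, and its dimension is at least $k-1$. Let $\Psi_1$ be the orthogonal projection of $\Psi$ onto $D\cap a^\perp$. By Step 1, the derivative of $\Phi a+\Psi_1$ with respect to $\xi$ at $(0,0)$ maps onto $D$.

Take any $v=\sigma a+v_1\in D$ with $v_1\perp a$. The implicit function theorem gives $\xi(s)=O(s^{T-W})$ such that passing from $\xi=0$ to $\xi(s)$ adds $\sigma s^{T-W'}$ to $\Phi$ and $s^{T-W}v_1$ to $\Psi_1$. Since $\Psi-\Psi_1$ vanishes at $s=0$, it changes by $O(s^{T-W+1})$. Therefore,

$$F(z(s,\xi(s)))=s^T(b+v)+o(s^T).$$

By (8), $b+D$ contains no negative vector. In particular, $\mathbf 1\notin D$, so $b\in D+\lambda\mathbf 1$ for some $\lambda$. Since $\lambda\mathbf 1\in b+D$, we have $\lambda\ge0$.

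*Step 4. If $a=0$, then $D\subset\mathcal A_2$.* Write $\tau^\omega z$ for the vector with coordinates $\tau^{\omega_x}z_x$. Put $\omega_0=0$, $\omega_x=1$ for $0<w_x<W$, and $\omega_x=2$ for $w_x\ge W$. Every monomial of $F$ has $\omega_e\ge2$, with equality on $J_W$. For the points (9),

$$F(\tau^\omega z)=\tau^2\theta\Big(\sum\mu_eB_e+o(1)\Big)+O(\tau^3),$$

where $o(1)$ refers to $s\to0$. Fixing a small $s$ gives the required curve. This settles the type $(2,2)$.

*Step 5. If $a\ne0$, then $D\subset\mathcal A_4$.* Here $k=3$. Since $-\mathbf 1\notin D$, every point of $D$ is a boundary point of $D$ plus a nonnegative multiple of $\mathbf 1$. By Carathéodory's theorem in the plane $a^\perp$, a boundary point needs at most one generator $B_e$. It is therefore enough to treat the vectors $\sigma a$ and $\sigma a+B_e$, where $e=(i,j)\in J_W$.

For a number $\rho$ with $0\le\rho<W'/2$, define

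$$\omega_x=\begin{cases}0,&w_x\le\rho,\\ 1,&\rho<w_x<W'-\rho,\\ 2,&w_x\ge W'-\rho.\end{cases}$$

This rounding is monotone, and the values assigned to $w$ and $W'-w$ add up to 2. Hence

$$\omega_{e'}\ge2\ \text{ if }w_{e'}\ge W',\qquad \omega_{e'}=2\ \text{ if }w_{e'}=W'.\tag{10}$$

Choose $\rho$ and $q$ as follows.

| Case | $\rho$ | $q$ |
|---|---|---|
| $w_i<W'/2$ | $w_i$ | 2 |
| $W'/2\le w_i\le w_j<W'$ | $0$ | 2 |
| $W'/2\le w_i<W'\le w_j$ | $W'-w_i-1$ | 3 |
| $W'\le w_i$ | $0$ | 4 |

In the last two cases, also raise $\omega_x$ to 4 for $x>j$. These indices have $w_x>W'$, so (10) is preserved. In all cases,

$$\omega_e=q,\qquad \omega_{e'}\ge q\ \text{ if }w_{e'}\ge W.\tag{11}$$

The equality is read from the table. For $q=2$, the inequality follows from (10). For $q>2$, only pairs $e'=(x,y)$ with $x\le y\le j$ need checking, and $w_{e'}\ge W$ forces $x\ge i$. In the fourth case, $\omega_x=\omega_y=2$. In the third case, $2w_i<W$ forces $y>i$, so $\omega_x\ge1$ and $\omega_y=2$.

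Let $\varphi^0$ be the part of $\varphi$ of $\omega$-weight 2, and let $\psi^0$ be the part of $\psi$ of $\omega$-weight $q$. They retain all $\alpha_{e'}$ with $e'\in J_{W'}$, as well as $B_e$. The construction of (9) therefore applies to them. Use it with $\mu_e=1$ and the other $\mu_{e'}$ small, and fix a small $s$.

If $q=2$, take the curve $\tau^\omega z$. If $q>2$, use (9) with 0 in place of $\sigma$, so that $z$ is a regular zero of $\varphi^0$. The equation

$$\tau^{-2}\varphi(\tau^\omega y)=\theta\sigma\tau^{q-2}$$

then has an analytic solution $y(\tau)$ with $y(0)=z$, and we take the curve $\tau^\omega y(\tau)$. In both cases, $F=\tau^q\theta b'+O(\tau^{q+1})$ on the curve, with $b'$ arbitrarily close to $\sigma a+B_e$.

The vectors $\sigma a$ are obtained in the same way with $\rho=0$, $q=2$, and all $\mu_{e'}$ small. This settles the type $(2,2,2)$.

## 4. DEGENERATE CASE WITH $p=3$

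Let $k=2$ and let $F$ have degree at most 3. The case $b\ge0$ is trivial, and $b<0$ is excluded by (8). After interchanging the components if necessary, $b$ is a positive multiple of $(-1,\alpha_0)$ with $\alpha_0\ge0$. For $\alpha>\alpha_0$, put

$$M=F_2+\alpha F_1,\qquad \Gamma=\{\eta\in\mathbb R^2\mid0\le\eta_2\le-\alpha\eta_1\}.$$

It suffices to find a nonzero vector in $\Gamma\cap\mathcal A_{N(\pi)}$ for values of $\alpha$ arbitrarily close to $\alpha_0$, since then $(-1,\alpha)\in\mathcal A_{N(\pi)}$.

*Step 1. An extremal curve.* Let $\Omega=\{z\ge0\mid F_1(z)\le0\le F_2(z)\}$. On $\Omega\cap\{M<0\}$, we have $F_1<0$ and $F\in\Gamma$. By (8), near the origin,

$$\Omega\cap\{M<0\}\ \text{ is open and closed in }\ \{z\ge0\mid M(z)<0\}.\tag{12}$$

By (6), the minimum of $M$ on $\Omega\cap\{\sum z_j=r\}$ is negative for small $r>0$. It is asymptotic to a negative multiple of $r^{\kappa(\alpha)}$. The function $\kappa$ is nonincreasing, so we may take $\alpha$ to be one of its continuity points.

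Select an analytic curve of these minimizers, and write it as $\sum_{j\le l}c_j(s)v_j$ by Lemma 1. From now on, $l$, $c_j$, and $w_j$ refer to this curve. Put

$$z(s,y)=\sum y_jc_j(s)v_j,\qquad \tilde F(y)=F\Big(\sum y_jv_j\Big).$$

Give $y_j$ the weight $w_j$. Let $G\ne0$ be the part of $\tilde F_2+\alpha\tilde F_1$ of lowest weight $W$. Then $s^{-W}M(z(s,y))\to G(y)$ coefficientwise.

By (12), $y=\mathbf 1$ is a local minimizer of $M(z(s,y))$ on the hyperplane where the coordinate sum of $z(s,y)$ is constant. This hyperplane tends to $\{y_1=1\}$. Consequently,

$$G(\mathbf 1)\le0,\qquad \partial_jG(\mathbf 1)=0\ \ (j\ge2),\qquad \big(\partial_{ij}G(\mathbf 1)\big)_{i,j\ge2}\succeq0.\tag{13}$$

*Step 2. We have $G(\mathbf 1)<0$.* Suppose that $G(\mathbf 1)=0$. Euler's identity $\sum w_jy_j\partial_jG=WG$ gives $G'(\mathbf 1)=0$. Its derivative gives $G''(\mathbf 1)w=0$, so $G''(\mathbf 1)\succeq0$ by (13).

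All points $y(s)=(s^{w_1},\dots,s^{w_l})$, $s>0$, are critical points of $G$ with value zero. A cubic with two double zeros on a line vanishes on that line. Thus $G''(\mathbf 1)[y(s)-\mathbf 1]^2=0$, and $y(s)-\mathbf 1$ lies in the kernel of $G''(\mathbf 1)$.

The points $y(s)$ affinely span $\mathbb R^l$, because the $w_j$ are positive and distinct. Hence $G''(\mathbf 1)=0$. By homogeneity, $G''(y(s))=0$ for all $s>0$. Since $G''$ is affine, it vanishes identically. It follows that $G=0$, a contradiction.

In particular, $\partial_1G(\mathbf 1)<0$ and $\kappa(\alpha)=W/w_1$.

*Step 3. The leading part of $\tilde F$.* Let $F^0$ be the part of $\tilde F$ of lowest weight $W'\le W$. Let $Y$ be the path component of $\mathbf 1$ in $\{y\ge0\mid G(y)<0\}$. For each $y\in Y$, property (12) gives $z(s,y)\in\Omega\cap\{M<0\}$ for small $s$. Therefore,

$$F^0(Y)\subset\Gamma.\tag{14}$$

Choose $y\in Y$ with $F^0(y)\ne0$. Then $F^0_1(y)<0$, and the curve $z(s,y)$ shows that $\kappa(\alpha')\le W'/w_1$ for all $\alpha'>\alpha$. Continuity of $\kappa$ at $\alpha$ gives $W'=W$. Thus $G=F^0_2+\alpha F^0_1$.

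*Step 4. The case $W\le3w_1$.* Each $y_j$ with $j\ge2$ occurs in at most one monomial of weight $W$, because its cofactor has weight less than $2w_1$. By (13), these monomials are absent from $G$. So $G$ is a negative multiple of $y_1^q$ with $q\le3$, and $(1,0,\dots,0)\in Y$. By (14),

$$\tilde F(\tau,0,\dots,0)=\tau^qC+O(\tau^{q+1}),\qquad C\in\Gamma\setminus\{0\}.$$

Hence $C\in\mathcal A_q$. This is enough unless $q=3$ and $\pi=(2,3)$. In that event, the remainder and one coordinate of $C$ vanish. Then $C$ is a positive multiple of $(-1,0)$, and constant curves on the same axis give $C\in\mathcal A_1$.

*Step 5. The case $W>3w_1$.* The only possible monomial of $G$ divisible by $y_1^2$ is $y_1^2y_j$, where $w_j=W-2w_1$ and $j\ge2$. The only other possible monomial containing this $y_j$ is $y_jy_x$, where $w_x=2w_1$. By the semidefiniteness in (13), the coefficient of $y_jy_x$ is nonnegative if $x=j$, and zero otherwise. Since $\partial_jG(\mathbf 1)=0$, the coefficient of $y_1^2y_j$ is nonpositive.

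Thus $G(\lambda,1,\dots,1)$ is concave in $\lambda$. Its value and derivative at $\lambda=1$ are negative, so $(\lambda,1,\dots,1)\in Y$ for all $\lambda\ge1$. The polynomial

$$F^0(\lambda,1,\dots,1)=\lambda^2C_2+\lambda C_1+C_0$$

is not constant. By (14), its leading coefficient $C$ belongs to $\Gamma\setminus\{0\}$.

Put $\omega_1=0$. For $x\ge2$, put $\omega_x=1$ if $w_x<W-2w_1$, and $\omega_x=2$ otherwise. A monomial of degree at most 3 and $\omega$-weight at most 1 has $w$-weight below $W$, so it is absent from $\tilde F$. Every monomial of $F^0$ containing $y_1$ has $\omega$-weight exactly 2. Therefore, on the curve $y_1=\lambda s^{w_1}$, $y_x=\tau^{\omega_x}s^{w_x}$,

$$\tilde F=\tau^2s^W\big(\lambda^2C_2+\lambda C_1+C_0'+O(s)\big)+O(\tau^3),$$

where $C_0'$ does not depend on $\lambda$. Taking $s$ small gives $\lambda^2C_2+\lambda C_1+C_0'\in\mathcal A_2$. Normalizing and letting $\lambda\to\infty$ gives $C\in\mathcal A_2$.

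Lemma 2 and Theorem 1 are proved. $\square$

## 5. LOWER BOUNDS FOR ALL TYPES

*Proof of Theorem 2.* Let $X\subset\mathbb R^{n-2}$ be a compact box with nonempty interior, and let

$$E(u,t)=\max_i\big(Q_i(u)+\beta_it\big),$$

where $Q_i$ is a polynomial of degree at most $p_i$. Choose $C>\max_i\max_X|Q_i|$. Writing $x=(tu,ty,t)$, define

$$f(x)=ty,\qquad g_i(x)=t^{p_i}\big(Q_i(u)-y+\beta_it\big).$$

Then $f$ is linear, and $g_i$ is a polynomial in $x$ of order $p_i$. Add the linear inequalities describing the cone $\{t(u,y,1)\mid t\ge0,\ u\in X,\ |y|\le C\}$.

This system is regular. Every $h\in H$ is a positive multiple of some $(u,y,1)$. Take $\xi=(u^\circ-u,\zeta,0)$, where $u^\circ$ is the center of $X$. If $y<C$, choose $\zeta$ large. If $y=C$, only the added inequalities can be active, and we choose $\zeta=-1$.

At nonzero feasible points, $f\ge tE(u,t)$, and $|x|/t$ lies between two positive constants. It is therefore enough to ensure two properties.

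**(a)** There is $c>0$ such that $\min_XE(\cdot,t)\le-ct$ for all small $t>0$.

**(b)** Along every sequence with $t\to0+$, $u\in X$, and $u=\bar u+o(t^{1/N})$ for a fixed $\bar u$, we have $\liminf E/t\ge1/3$.

In checking (b), we may assume that $E/t$ is bounded above. We may also decrease $N$, increase any $p_i$, and repeat any entry of $E$. Every type with $N(\pi)=\infty$ is obtained in this way from $(2,2,2,2)$, $(2,4)$, or $(2,2,3)$. The following five constructions thus cover all types.

*Types with $N(\pi)\le3$.* For $N=N(\pi)$, take $X=[0,1]$ and

$$E=\max\{u^N-3t,\ t-u^N\}.$$

For (a), let $u^N=2t$. In (b), the first entry forces $\bar u=0$, and the second is then $t-o(t)$. The type $(2,2)$ gives Example 1.

*Type $(2,2,2)$, with $N=4$.* On $[-1,1]^2$, take

$$E=\max\{w^2-3t,\ w-\sigma^2,\ \sigma^2-w-w^2+t\}.$$

For (a), let $w=\sqrt{2t}$ and $\sigma^2=w+t/2$. In (b), we have $w^2=O(t)$ and $w-\sigma^2=O(t)$. Hence $\sigma\to0$, so $\sigma=o(t^{1/4})$ and $w^2=o(t)$. The last two entries give $2E\ge t-o(t)$.

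*Type $(2,2,2,2)$, with $N=2d$ and $n=d+4$.* The variables are $u_1,\dots,u_d\in[-1,1]$ and $a,b\in[1/2,2]$. Put $V=(1,u_1,\dots,u_{d-1})$ and $Z=V+(u_1,\dots,u_d)$. Take

$$E=\max\{u_d^2-3t,\ |Z|^2-a^2,\ |V|^2-b^2,\ 2ab-2\langle Z,V\rangle-u_d^2+t\}.$$

For (a), let $u_j=\sigma^j$, $\sigma^{2d}=2t$, $b^2=|V|^2+t/3$, and $a=(1+\sigma)b$. Then $E=-t/3+o(t)$.

For (b), put $\sigma=a/b-1$ and $\rho=Z-(1+\sigma)V$, so that

$$u_d=\sigma^d+\sum_{j=1}^d\sigma^{d-j}\rho_j.$$

Adding the last three entries of $E$ with weights $b^2$, $a^2$, and $ab$ gives

$$(a^2+b^2+ab)E\ge b^2|\rho|^2+ab\,(t-u_d^2).\tag{15}$$

Thus $u_d$ and $\rho$ are $O(\sqrt t)$, and $\sigma\to0$. Hence $\sigma=o(t^{1/(2d)})$ and $u_d=\rho_d+o(\sqrt t)$. Now (15) gives $3E\ge t-o(t)$.

*Type $(2,4)$, with $N=2^{d+1}$ and $n=d+3$.* For $u\in[-1,1]^{d+1}$, put $w=u_{d+1}$ and $\rho_j=u_{j+1}-u_j^2$, $j\le d$. Take

$$E=\max\{w^2-3t,\ |\rho|^2-w^2+t\}.$$

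For (a), let $\rho=0$ and $w^2=2t$. In (b), both $w$ and $\rho$ are $O(\sqrt t)$, so $u\to0$. Induction gives $u_j=o(t^{2^{j-1}/N})$ for $j\le d$. Hence $w=\rho_d+o(\sqrt t)$ and $E\ge t-o(t)$.

*Type $(2,2,3)$, with $N=2^{d+1}$ and $n=d^2+4$.* Keep the preceding notation, and put $U=(u_1,\dots,u_d)$. Add a variable $v\in[0,1]$. Let $Y$ be a $d\times d$ matrix with $Y_{jj}=u_{j+1}$, whose other entries are new variables in $[-1,1]$. Using the Frobenius norm, take

$$E=\max\{w^2-3t,\ |U|^2-v,\ |Y|^2-2\langle YU,U\rangle+v^2-w^2+t\}.$$

The last entry equals $|Y-UU^{\mathrm T}|^2+v^2-|U|^4-w^2+t$. For (a), let $\rho=0$, $w^2=2t$, $Y=UU^{\mathrm T}$, and $v=|U|^2+t$.

For (b), the last entry is at least

$$|\rho|^2+2|U|^2\big(v-|U|^2\big)-w^2+t,$$

and $v-|U|^2\ge-O(t)$. Again $w$ and $\rho$ are $O(\sqrt t)$, and $u\to0$. The second term is then at least $-o(t)$, and the preceding argument gives $E\ge t-o(t)$. $\square$

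## 6. OPTIMALITY CONDITIONS IN TERMS OF MULTIPLIERS

*Proof of Theorem 3.* We show that $\gamma_j$ is the infimum of $\liminf f(x(t))/|x(t)|^2$ over the feasible arcs (4) with $q\le j$. Write such an arc as $x(t)=t(h+\sqrt t\,d+tw)$, with $d=0$ if $j=1$. Put $r_i=R_i(h)+\frac12P_i''(h)[d]^2$. By (3),

$$t^{-p_i}g_i(x(t))=P_i(h)+\sqrt t\,P_i'(h)d+t\big(P_i'(h)w+r_i\big)+o(t).\tag{16}$$

Suppose that the arc is feasible and its lower limit is less than $+\infty$. Then $h\in K$ and $d\in K(h)$. For each $\lambda\in\Lambda(h)$,

$$f(x(t))/t\ge\sum\lambda_it^{-p_i}g_i(x(t))=t\sum\lambda_ir_i+o(t).$$

So the lower limit is at least $\gamma_j$.

Conversely, let $h\in K$ and $d\in K(h)$, with $d=0$ if $j=1$. By regularity, there are vectors $w$ with $P_i'(h)w+r_i<0$ for all $i\in I(h)$. By (16), each of them gives a feasible arc with lower limit at most $P_0(w)+r_0$. By linear programming duality, the infimum of these numbers is $\sup_{\lambda\in\Lambda(h)}\sum\lambda_ir_i$. This proves the description of $\gamma_j$.

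Assertion 1 now follows from Theorem 1. For assertion 2, take the problem from Theorem 2 with $N=j+1$. By regularity and (16), every unit $h\in H$ is tangent to a feasible arc with $q=1$. Since $f$ is eventually positive on this arc, $P_0\ge0$ on $H$. All arcs (4) with $q\le j$ have the form $th+o(t^{1+1/N})$. Therefore, $\gamma_j\ge c>0>\gamma$. $\square$
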